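\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Optimal Regulation of Uncertain Drift-Free Nonholonomic Systems Under Small Noise: The $\sigma^{2r/(2r-1)}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the least cost of regulating a drift-free nonholonomic system under small process noise is determined to leading order, and is shown to be achievable without a model of the control effectiveness matrix. The system is $dx=g(x,\theta)u\,dt+\sigma\Sigma(x)\,dW$ and the cost is quadratic. It is assumed that $g$ and its derivatives are bounded, that $\Sigma$ is bounded and Lipschitz, and that the columns of $g$ are uniformly bracket generating and independent at the target. If the degree of nonholonomy at the target is $r\geq2$, the optimal long-run average cost is proved to be $(\kappa+o(1))\sigma^{2r/(2r-1)}$. The constant $\kappa$ comes from an impulse control problem for Brownian motion. It is positive exactly when the noise at the target is not confined to the span of the brackets of length less than $r$. A learning controller that knows the noise covariance and two bracket lengths, but nothing else about $g$, attains the same constant. When $\kappa>0$, the exact asymptotic trade-off between precision and control effort at a fixed noise level follows. For the wheeled mobile robot, the exponent is $4/3$ and $\kappa$ is found in closed form.
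\end{abstract}

\section{Introduction}
Wheeled mobile robots (WMR), cars and many other kinematic systems are modeled by drift-free dynamics $\dot x=g(x,\theta)u$, where the parameter $\theta$ is often uncertain. When there are fewer inputs than states, some errors can be removed only by maneuvers that generate Lie brackets, and persistent disturbances such as lateral slip keep producing these errors. For stabilizable linear systems, the cost of rejecting noise of intensity $\sigma$ is a multiple of $\sigma^2$, and the noise-free optimal regulator remains optimal. In this paper, the corresponding small-noise law is derived for drift-free nonholonomic systems, along with the price of not knowing $g$.

Actor-critic methods learn an optimal regulator online by approximating a solution of the Hamilton--Jacobi--Bellman (HJB) equation \cite{VL,Bh}. Dani and Bhasin \cite{DB} combine this structure with concurrent learning \cite{Ch} to treat drift-free systems with an uncertain control effectiveness matrix. For a deterministic model, they give a Lyapunov analysis of uniform ultimate boundedness that assumes persistent excitation and a continuously differentiable optimal value function. An ultimate bound does not tell how good the steady-state performance could be, or how much of it is lost to the uncertainty. Moreover, for the WMR the value function is not differentiable at the target. This singularity turns out to govern the answer to both questions.

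Nonholonomic systems of the type considered here have no continuous static stabilizer \cite{Br}. They can be stabilized by time-varying or periodically updated feedback \cite{Co,Zu}, with robustness to model errors \cite{MS}, and at hyperexponential rates into a small neighborhood of the target \cite{GHZ}. These results concern convergence, and do not give lower bounds on the cost of rejecting noise.

The closest asymptotic results come from another area. Control of Brownian motion with proportional or fixed intervention costs is studied in \cite{Ka,HST}, and an associated multidimensional eigenvalue problem in \cite{Hy}. Such problems describe the leading-order effect of small transaction costs \cite{ST,AMS} and of small tracking costs \cite{CRT}. The idea of a Brownian limit problem is taken from these works. There, the state is moved directly and the price of an intervention is part of the data. Here the input penalty is quadratic, and the price of an intervention has to be derived from the bracket structure of the system.

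The contribution of this paper is a sharp small-noise theory for bounded, uniformly bracket-generating drift-free systems whose input fields are independent at the target (Assumptions 1 and 2). Let $r\geq 2$ be the degree of nonholonomy at the target. Theorem \ref{thm:main} shows that the optimal average cost is
\[
\rho(\sigma)=(\kappa+o(1))\,\sigma^{2r/(2r-1)},\qquad \sigma\to0,
\]
identifies $\kappa$, and determines when it is positive. The dimensions and the degree are arbitrary, and the target may be a singular point of the bracket structure. The lower bound holds for every nonanticipating controller, including those that know $g$. The upper bound is attained by a controller that learns from a small history stack. It uses the noise covariance, the degree $r$ and a global bound on the degree, and no other information about $g$. Thus the uncertainty costs nothing to leading order. When $\kappa>0$, Corollary \ref{cor:front} shows that the least effort needed to hold a mean-square error $S$, at a fixed noise level, is asymptotic to a constant times $S^{-(3-2/r)}$ as $S\to0$, and gives the constant.

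The main step is the construction of smooth, asymptotically exact subsolutions of the HJB equation from a limit cost that is not smooth. This is done in coordinates in which the error caused by mollification vanishes wherever the limiting state penalty does. To the author's knowledge, neither the exponent nor the constant has been obtained before, even for the WMR.

\section{System Model and Control Objective}
\subsection{System Dynamics}
Let the desired state be the origin, and consider the It\^o equation
\begin{equation}
dx=g(x,\theta)u\,dt+\sigma\Sigma(x)\,dW,\qquad x(0)=0, \label{eq:sys}
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $\sigma>0$, and $W$ is a standard vector Brownian motion. The unknown parameter $\theta$ is fixed. No parametrization will be used, so $\theta$ is dropped from the notation. The columns of $g$ are $g_1,\dots,g_m$, and they count as brackets of length one.

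\begin{assumption}
The matrix $g$ is smooth, and $g$ and each of its derivatives are bounded. The matrix $\Sigma$ is bounded and Lipschitz. There are $\bar r\in\mathbb N$ and $d_0>0$ such that, at every $x$, some $n$ iterated Lie brackets of the $g_i$ of length at most $\bar r$ have determinant at least $d_0$ in absolute value.
\end{assumption}
\begin{assumption}
$\operatorname{rank}g(0)=m<n$.
\end{assumption}

Let $\D_k$ be the span at the origin of the brackets of length at most $k$, with $\D_0=\{0\}$. The degree of nonholonomy $r$ is the least $k$ with $\D_k=\R^n$. Thus $2\le r\le\bar r$.

\subsection{Controller Objective}
A control is admissible if it is progressively measurable, on some filtered probability space carrying $W$ and a solution of \eqref{eq:sys}, and $\E\int_0^T|u|^2dt<\infty$ for all $T$. For symmetric $Q>0$ and $R>0$, define
\[
J_T(u)=\E\int_0^T(x^TQx+u^TRu)\,dt,\qquad
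\rho(\sigma)=\inf_u\limsup_{T\to\infty}\frac{J_T(u)}{T}.
\]
The infimum includes controls designed with full knowledge of $g$. The objective is to find $\rho(\sigma)$ for small $\sigma$ and to attain it without this knowledge.

Let $Z_k$ be the $Q$-orthogonal complement of $\D_{k-1}$ in $\D_k$, so that $\R^n=Z_1\oplus\dots\oplus Z_r$. Some intermediate $Z_k$ may be trivial. Put $Z=Z_r$, and let $\pi$ be the $Q$-orthogonal projection onto $Z$. Let $V^*(x)$ be the infimum of $\int(x^TQx+u^TRu)dt$ over the controls that steer the noise-free system from $x$ to $0$ in finite time. By Lemma \ref{lem:chow} below, this is also the infinite-horizon optimal value. Define
\begin{equation}
c(z)=\lim_{s\downarrow0}s^{-2/r}V^*(sz),\qquad z\in Z. \label{eq:c}
\end{equation}
The limit exists by Lemma \ref{lem:c}. A function $w:Z\to\R$ is called $c$-Lipschitz if $|w(z)-w(z')|\le c(z-z')$ for all $z,z'$. Let $\A$ and $P_t$ be the generator and the semigroup of the possibly degenerate Brownian motion $\pi\Sigma(0)W_t$ in $Z$. Define
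\begin{equation}
\kappa=\sup\{\lambda:\ \A w+z^TQz\ge\lambda\ \text{ for some $c$-Lipschitz } w\}, \label{eq:kappa}
\end{equation}
where the inequality is in the sense of distributions. This is the dual form of an average-cost problem in which the Brownian motion incurs the running cost $z^TQz$ and may be moved from $z$ to $z'$ at the price $c(z'-z)$.

Three scales are used throughout:
\begin{equation}
\ell=\sigma^{1/(2r-1)},\qquad L=\ell^r,\qquad \tau=\ell^{2-2r}. \label{eq:scales}
\end{equation}
They satisfy $\sigma^2\tau=L^2$ and $L^2\tau=\ell^2$. Informally, the state diffuses a distance $L$ in time $\tau$ and accumulates a cost $\ell^2$. A maneuver of amplitude $\ell$ then brings it back at a comparable cost. The resulting cost rate is $L^2=\sigma^{2r/(2r-1)}$.

All these definitions are compatible with linear changes of the state and the input. In Sections III--V, such a change is used to make $Q$ and $R$ identity matrices. The letter $C$ denotes constants independent of $\sigma$.

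\section{Optimal Value Function Near the Target}
\subsection{Scaled Dynamics}
The first lemma is the usual quantitative form of Chow's theorem, see \cite{Je}.

\begin{lemma}\label{lem:chow}
Let $f_1,\dots,f_m$ be smooth fields on the unit ball around $x$. Suppose that $n$ of their brackets of length at most $k$ have $|\det|\geq d_1>0$ at $x$. Then every $x'$ with $|x'-x|\le s_0$ is reached from $x$ by a control that is constant on each of $N_1$ consecutive unit intervals and is bounded by $C|x'-x|^{1/k}$. The constants $s_0>0$, $N_1$ and $C$ depend only on $n,m,k,d_1$ and on bounds for the fields and finitely many of their derivatives.
\end{lemma}
\begin{proof}
For a bracket $Y$ of length $j$, the corresponding commutator of flows with times $\pm|\lambda|^{1/j}$ produces the displacement $\lambda Y+O(|\lambda|^{1+1/j})$. Composing $n$ such commutators gives a continuous map $\lambda\mapsto x+\sum_i\lambda_iY_i(x)+O(|\lambda|^{1+1/k})$. By Brouwer's theorem, it takes the value $x'$ at some $\lambda$ with $|\lambda|\le C|x'-x|$.
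\end{proof}

For $p=p_1+\dots+p_r$ with $p_k\in Z_k$, let $\delta_sp=\sum_ks^kp_k$.

\begin{lemma}\label{lem:coord}
There is a local diffeomorphism $\varphi$, with $\varphi(0)=0$ and $D\varphi(0)=I$, such that the expression $g^\ell$ of the fields $\ell g$ in the coordinates $p=\delta_\ell^{-1}\varphi(x)$ has the following properties.
\begin{enumerate}
\item On bounded sets of $p$, $g^\ell(p)$ is smooth in $(\ell,p)$ up to $\ell=0$.
\item The limit $g^0$ is polynomial and satisfies $g^0(\delta_sp)=s^{-1}\delta_sg^0(p)$. Its brackets of length at most $r$ span $\R^n$ at every point.
\item $g^\ell(p)=g(0)$ whenever $p_1=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The existence of coordinates with properties 1) and 2) is the theorem on privileged coordinates and nilpotent approximation \cite{Be}, \cite[Ch.~2]{Je}. It holds at regular and at singular points. Work in such coordinates, and use Assumption 2 to define
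\[
\Theta(g(0)a+\zeta)=\exp\Big(\sum_ia_ig_i\Big)(\zeta),\qquad a\in\R^m,\quad\zeta\in Z_2\oplus\dots\oplus Z_r .
\]
Then $D\Theta(0)=I$. Differentiating at $a=0$ shows that the fields pulled back by $\Theta$ satisfy 3). The map $\delta_\ell^{-1}\Theta\delta_\ell$ is given by the same formula with $g^\ell$ in place of $g$. It is therefore smooth up to $\ell=0$, since the triangular fields $g^0a$ are complete. Its limit commutes with the dilations and is a diffeomorphism near $0$, hence globally. Consequently the pull-back preserves 1) and 2).
\end{proof}

Write $p=y+\zeta$ with $y=p_1$. By Lemma \ref{lem:coord},
\begin{equation}
g^0(p)=g(0)+b(y,\zeta),\qquad |b|+|\partial_\zeta b|\le C|y|,\qquad |g^\ell-g^0|\le C\ell|y| \label{eq:b}
\end{equation}
on bounded sets. By homogeneity, the columns of $b$ lie in $Z_2\oplus\dots\oplus Z_r$ and do not depend on $p_r$. Since $\varphi(x)=x+O(|x|^2)$, one also has, for bounded $p$,
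\begin{equation}
|x|^2=(1+O(\ell))\sum_{k}\ell^{2k}|p_k|^2. \label{eq:Q}
\end{equation}

Let $d(p,p')$ be the infimum of $\int(|y|^2+|v|^2)dt$ over the solutions of $\dot p=g^0(p)v$ that join $p$ to $p'$ in finite time. By Chow's theorem and Lemma \ref{lem:chow}, $d$ is finite and continuous. It satisfies the triangle inequality, and it is symmetric because trajectories can be reversed. It is invariant under translations in $Z$, and $d(\delta_sp,\delta_sp')=s^2d(p,p')$. In the unit ball, \eqref{eq:b} gives $\frac{d}{dt}|p|^2\le C|y||v|$, so leaving this ball from $0$ has a cost bounded away from zero. By homogeneity, $d(0,\cdot)$ is positive away from $0$ and has compact sublevel sets.

\subsection{Maneuvers}
Let $N=N(\sigma)$ be a power of two such that
\begin{equation}
N\to\infty \ \text{ as } \sigma\to0,\qquad N\le\log\log(1/\sigma). \label{eq:N}
\end{equation}
Let $\U$ be the compact set of functions $v:[0,N]\to\R^m$ that are bounded by $N$ and constant on the intervals $[i/N,(i+1)/N)$. Let $\Delta_x(u)$ be the displacement produced by a control $u$ in the noise-free system started at $x$. With $v^t=v\mathbf 1_{[0,t]}$, put
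\begin{equation}
F_0(v)=\frac{\Delta_0(\ell v)}{L},\qquad
K_0(v)=\int_0^N\big(\ell^{2r-2}|F_0(v^t)|^2+|v(t)|^2\big)dt. \label{eq:K}
\end{equation}
The noise-free cost of the maneuver $u=\ell v$ from the origin is $\ell^2K_0(v)$.

\begin{lemma}\label{lem:steer}
Let $B,\epsilon>0$. For small $\sigma$ and every $\xi\in\R^n$ with $|\xi|\le B$, there is $v\in\U$ with $F_0(v)=\xi$ and $K_0(v)\le d(0,\pi\xi)+\epsilon$.
\end{lemma}
\begin{proof}
Fix a small $\nu>0$. Step functions with dyadic break points are dense among square-integrable controls, and resting at a point of $Z$ is free in the limit system. By compactness, there is a finite family of such step functions, on a common interval of integer length, with the following property. For each $z\in Z$ with $|z|\le B$, one of them steers $\dot p=g^0v$ from $0$ to within $\nu$ of $z$ at a cost below $d(0,z)+\nu$.

By Lemma \ref{lem:coord} and \eqref{eq:Q}, the same holds for $\dot p=g^\ell v$ and the true cost divided by $\ell^2$, with $2\nu$ in place of $\nu$. The target $L\xi$ has coordinates $\delta_\ell^{-1}\varphi(L\xi)=\pi\xi+O(\ell)$. The remaining gap is therefore at most $3\nu$. Lemma \ref{lem:chow}, applied to $g^\ell$, closes it exactly with a control of size $O(\nu^{1/r})$ on $N_1$ unit intervals, with constants independent of $\nu$ and $\ell$. This adds $O(\nu^{2/r})+o(1)$ to $K_0$. Resting at $L\xi$ until time $N$ adds at most $N\ell^{2r-2}B^2=o(1)$. The control belongs to $\U$ when $N$ is large. Choosing $\nu$ small completes the proof.
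\end{proof}

\subsection{Smoothing}
The next lemma is a form of Friedrichs' commutator estimate \cite{Fr}. The factor $|y|$ in \eqref{eq:b} makes the commutator a small relative error, even where the state penalty $|y|^2$ vanishes. All mollifiers below are smooth even probability densities supported in the ball of the indicated radius.

\begin{lemma}\label{lem:smooth}
Let $\Psi$ be constant outside a compact set and satisfy $|\Psi(p)-\Psi(p')|\le d(p,p')$. Let $\Psi_{s,\eta}$ be its mollification with radius $s$ in $\zeta$ and radius $\eta$ in $y$. For each $\epsilon>0$ and each sufficiently small $s$, there are $C$ and $\ell_0>0$ such that, for $\eta\in(0,1]$ and $\ell\le\ell_0$,
\begin{gather}
|(g^\ell)^T\nabla\Psi_{s,\eta}|\le2(1+\epsilon)|y|+C\eta, \label{eq:grad}\\
|\nabla\Psi_{s,\eta}|+|\partial^2_\zeta\Psi_{s,\eta}|+\eta|\partial_y^2\Psi_{s,\eta}|\le C. \label{eq:hess}
\end{gather}
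Moreover, $\eta\sup|\partial_y\partial_\zeta\Psi_{s,\eta}|\to0$ as $\eta\to0$.
\end{lemma}
\begin{proof}
For $|a|=1$, the flow of $g^0a$ for time $t$ can be traversed with an input of constant size $|y|+C|t|$, at a cost of at most $2|t|(|y|+C|t|)$. Taking difference quotients shows that the distribution $(g^0)^T\nabla\Psi$ is a bounded function with $|(g^0)^T\nabla\Psi|\le2|y|$.

Let $\Psi_s=k_s*\Psi$ be the mollification in $\zeta$ alone. The constant field $g_i(0)$ commutes with convolution, so integration by parts gives
\[
g_i^0\cdot\nabla\Psi_s-k_s*(g_i^0\cdot\nabla\Psi)
=\int\operatorname{div}_{\zeta'}\big[(b_i(y,\zeta')-b_i(y,\zeta))k_s(\zeta-\zeta')\big]\big(\Psi(y,\zeta')-\Psi(y,\zeta)\big)d\zeta'.
\]
By \eqref{eq:b}, the right side is bounded by $C|y|\omega(s)$, where $\omega$ is the modulus of continuity of $\Psi$. Hence $|(g^0)^T\nabla\Psi_s|\le(2+\epsilon)|y|$ for small $s$. Fix such an $s$.

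All $\zeta$-derivatives of $\Psi_s$ are bounded and uniformly continuous. The columns of $g(0)$ span $Z_1$, so the last bound shows that $\partial_y\Psi_s$ is bounded too. Mollifying in $y$ now gives \eqref{eq:hess}, and the uniform continuity of $\partial_\zeta\Psi_s$ gives the assertion on $\partial_y\partial_\zeta\Psi_{s,\eta}$. The commutator for this second mollification is
\[
\int k_\eta(y-y')\big(b_i(y,\zeta)-b_i(y',\zeta)\big)\cdot\partial_\zeta\Psi_s(y',\zeta)\,dy'=O(\eta).
\]
Thus $|(g^0)^T\nabla\Psi_{s,\eta}|\le(2+\epsilon)|y|+C\eta$. Replacing $g^0$ by $g^\ell$ adds at most $C\ell|y|$, which proves \eqref{eq:grad}.
\end{proof}

\begin{lemma}\label{lem:c}
The limit \eqref{eq:c} exists and equals $d(0,z)$. In particular, $c$ is continuous, even, subadditive, homogeneous of degree $2/r$, and positive away from $0$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:steer} and time reversal give $\limsup\ell^{-2}V^*(Lz)\le d(0,z)$. For the converse, apply Lemma \ref{lem:smooth} to $\Psi=\min\{d(0,\cdot),d(0,z)\}$, with $s$ so small that $|\Psi_s-\Psi|\le\epsilon$. Let $\Phi(x)=\ell^2\Psi_{s,\eta}(\delta_\ell^{-1}\varphi(x))$, extended to $\R^n$ by a constant. For small $\ell$, \eqref{eq:Q} and \eqref{eq:grad} give $|g^T\nabla\Phi|\le2(1+2\epsilon)|x|+C\eta$. Along any trajectory from $Lz$ to $0$,
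\[
\Phi(Lz)-\Phi(0)\le(1+2\epsilon)\int(|x|^2+|u|^2)dt+C\eta\int|u|dt .
\]
Letting $\eta\to0$ and then minimizing yields $(1+2\epsilon)\ell^{-2}V^*(Lz)\ge d(0,z)-2\epsilon-o(1)$.
\end{proof}

\begin{remark}
Since $V^*\geq0$, $V^*(0)=0$ and $2/r\le1$, Lemma \ref{lem:c} shows that $V^*$ is not differentiable at the target under Assumptions 1 and 2.
\end{remark}

\subsection{Reduced Bellman Equation}
\begin{lemma}\label{lem:bell}
For each $h>0$, there are a $c$-Lipschitz function $w$ with $w(0)=0$, a number $\lambda\le\kappa$, and a bounded Borel map $z\mapsto z^+$ of $Z$ such that
\begin{equation}
c(z^+-z)+h|z^+|^2+P_hw(z^+)=w(z)+h\lambda. \label{eq:bell}
\end{equation}
\end{lemma}
\begin{proof}
The $c$-Lipschitz functions that vanish at $0$ form a convex set, which is compact for locally uniform convergence. On this set define
\[
\mathcal Tw(z)=\min_{z'\in Z}\big\{c(z'-z)+h|z'|^2+P_hw(z')\big\}.
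\]
Comparison with $z'=0$ shows that every minimizer satisfies $h|z'|^2\le2c(z')$. The minimizers therefore lie in a ball independent of $w$ and $z$. By dominated convergence $\mathcal T$ is continuous, and by subadditivity $\mathcal Tw$ is $c$-Lipschitz. The Schauder--Tychonoff theorem gives a fixed point of $w\mapsto\mathcal Tw-\mathcal Tw(0)$. Then \eqref{eq:bell} holds with $h\lambda=\mathcal Tw(0)$ and a Borel choice of minimizer.

Taking $z'=z$ gives $(P_hw-w)/h+|z|^2\ge\lambda$. The function $\bar w=h^{-1}\int_0^hP_tw\,dt$ is $c$-Lipschitz, and $\A\bar w=(P_hw-w)/h$ as distributions. Hence $\lambda\le\kappa$.
\end{proof}

\section{Optimal Control Design using Actor-Critic Structure}
The controller depends only on $Q$, $R$, $\sigma$, $\Sigma(0)\Sigma(0)^T$, $r$, $\bar r$ and the choice \eqref{eq:N}. Put $\xi=x/L$ and $\ell_k=L^{1/k}$, so that $\ell_r=\ell\le\ell_{\bar r}$.

Let $\|X\|_q=(\E|X|^q)^{1/q}$, where the expectation is conditional on the past at the start of the operation being considered. A random quantity is called \emph{moderate} if $\|X\|_q\le C_q^N$ for every $q$, and \emph{negligible} if $\|X\|_q\le C_q^N\ell_{\bar r}$ for every $q$, in each case for small $\sigma$. By \eqref{eq:N}, negligible quantities tend to zero in all these norms. They remain negligible when multiplied by moderate quantities, or when $C^N$ of them are added.

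Two consequences of Gronwall's inequality and the Burkholder--Davis--Gundy inequality will be used. Let a control $u$ of duration $t_0$, with $\int|u|dt\le1$, be chosen at a stopping time. Let $x^\circ$ be the noise-free trajectory from the same state. Then
\begin{equation}
\Big\|\sup_{t\le t_0}|x(t)-x^\circ(t)|\Big\|_q\le C_q\sigma\sqrt{t_0},\qquad
|\Delta_x(u)-\Delta_0(u)|\le C|x|\int|u|dt. \label{eq:gron}
\end{equation}
Note that $\sigma/L=\ell^{r-1}\le\ell$.

\subsection{History Stack and Predictor}
For a step function $v$ and $k\in\{r,\bar r\}$, let $\mathcal S(v)$ be the vector of the iterated integrals
\[
\mathcal S_I(v)=\int_{t_1<\dots<t_j}v_{i_1}(t_1)\cdots v_{i_j}(t_j)\,dt_1\cdots dt_j,\qquad I=(i_1,\dots,i_j),\quad1\le j\le k.
\]
These do not change when the same path is traversed at another speed. One can therefore fix step functions $a_1,\dots,a_{n_k}$ on $[0,1]$, depending only on $m$ and $k$, such that the $\mathcal S(a_i)$ form a basis of the span of all $\mathcal S(v)$. Write $\mathcal S(v)=\sum_i\mu_i(v)\mathcal S(a_i)$.

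A \emph{probe of order $k$} applies, for each $i$ in turn, the input $\ell_ka_i(t)$ followed by its reversal $-\ell_ka_i(1-t)$. The history stack consists of the increments $\chi_i$ of $\xi$ observed during the forward halves. The predictor is
\[
F(v)=\sum_i\mu_i(v)\chi_i .
\]
Iterated integrals are used as regressors for learning control in \cite{GVD}, and prediction by combining recorded responses follows the idea of \cite{Wi}.

\begin{lemma}\label{lem:pred}
For a probe of order $k$ started at $x$, the supremum of $|F(v)-\Delta_x(\ell_kv)/L|$ over the step functions with $\int|v|dt\le N^2$ is negligible, uniformly in $x$.
\end{lemma}
\begin{proof}
By Assumption 1, the Chen--Fliess expansion \cite{Fl} holds uniformly in $x$:
\[
\Delta_x(\ell_kv)=\sum_{1\le|I|\le k}\ell_k^{|I|}(g_{i_1}\cdots g_{i_j}\mathrm{id})(x)\,\mathcal S_I(v)+O\Big(\big(\ell_k{\textstyle\int}|v|dt\big)^{k+1}\Big).
\]
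The sum is linear in $\mathcal S(v)$, one has $|\mu_i(v)|\le CN^{2k}$, and $\ell_k^{k+1}=L\ell_k$. Hence
\[
\Big|\Delta_x(\ell_kv)-\sum_i\mu_i(v)\Delta_x(\ell_ka_i)\Big|\le CN^{2k+2}L\ell_k .
\]
Without noise, every reversal returns the state to $x$. By \eqref{eq:gron}, $\chi_i-\Delta_x(\ell_ka_i)/L$ is thus negligible, and the claim follows.
\end{proof}

\subsection{Critic and Actor}
Put $H=2^N$ and $M=NH$. Given a predictor $F$ of order $r$, define $K$ by \eqref{eq:K} with $F$ in place of $F_0$. Let $G$ be a centered Gaussian vector with covariance $\Sigma(0)\Sigma(0)^T/N$. The critic is defined by $\hat V_M(\xi)=|\xi|^4/N$ and
\begin{equation}
\hat V_j(\xi)=\min_{v\in\U,\ |F(v)|\le N}\Big\{K(v)+\frac{|\xi+F(v)|^2}{N}+\E_G\hat V_{j+1}\big(\xi+F(v)+G\big)\Big\}. \label{eq:critic}
\end{equation}
The constraint set is compact and contains $v=0$, for which $F=0$ and $K=0$. The actor $\hat v_j(\xi)$ is a minimizer, chosen measurably in $\xi$ and the data. By dynamic programming \cite{BS}, $\hat V_j$ is the least cost-to-go in the learned model over all nonanticipating choices of maneuvers. Applying the same maneuvers from two initial points gives, for every history stack,
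\begin{equation}
|\hat V_j(\xi)-\hat V_j(\xi')|\le C^N(1+|\xi|+|\xi'|)^3|\xi-\xi'|. \label{eq:lip}
\end{equation}

\subsection{Control Law}
The controller repeats the following epoch, which begins and ends with $|\xi|\le1$.
\begin{enumerate}
\item \emph{Learning.} Perform a probe of order $r$, and compute the critic and the actor.
\item \emph{Regulation.} For $j=0,\dots,M-1$, apply the maneuver $\ell\hat v_j(\xi)$, and then apply $u=0$ for a time $\tau/N$.
\item \emph{Return.} While $|\xi|>1$, repeat the following step. Record $e=\xi/|\xi|$, and take $k=r$ if $|\xi|\le1/\ell$ and $k=\bar r$ otherwise. Perform a probe of order $k$. With its predictor $F$, choose $v\in\U$ to minimize $|F(v)+e|$, and apply $\ell_kv$.
\end{enumerate}
The resulting control is denoted by $\hat u$.

\section{Performance Analysis}
\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold. The constant $\kappa$ in \eqref{eq:kappa} is finite and nonnegative. It is positive if and only if the range of $\Sigma(0)$ is not contained in $\D_{r-1}$. For every $\epsilon>0$, there are $C$ and $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all $T>0$,
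\begin{align}
J_T(u)&\ge(\kappa-\epsilon)L^2T-CL^2\tau\qquad\text{for every admissible }u, \label{eq:lower}\\
J_T(\hat u)&\le(\kappa+\epsilon)L^2(T+2^N\tau). \label{eq:upper}
\end{align}
In particular, both $\rho(\sigma)$ and $\limsup_{T\to\infty}J_T(\hat u)/T$ equal $(\kappa+o(1))\sigma^{2r/(2r-1)}$ as $\sigma\to0$.
\end{theorem}

\begin{proof}
\emph{1) The constant.} The pair $w=0$, $\lambda=0$ is feasible in \eqref{eq:kappa}. Testing any feasible pair against a fixed mollifier $k_1$ gives $\lambda\le\int(|z|^2k_1+c|\A k_1|)dz$. Hence $0\le\kappa<\infty$. If $\pi\Sigma(0)=0$, then $\A=0$ and $\kappa=0$. Otherwise, let $w_0$ be smooth, compactly supported, and equal to $|z|^2$ near $0$. Then $\A w_0$ is a positive constant near $0$. For small $t>0$, the function $tw_0$ is $c$-Lipschitz by Lemma \ref{lem:c}, and $\inf(|z|^2+t\A w_0)>0$. Thus $\kappa>0$.

\emph{2) Extension of a subsolution from $Z$ to $\R^n$.} Let $(w,\lambda)$ be feasible with $\lambda\ge\kappa-\epsilon$. For a large $B$, put
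\[
\tilde\Psi(p)=\min\Big\{\max_{|z|\le B}w(z),\ \min_{|z|\le B}\big[w(z)+d(z,p)\big]\Big\},
\]
where $z$ ranges over $Z$. This function is $1$-Lipschitz for $d$ and constant outside a compact set. By Lemma \ref{lem:c}, it equals $w$ on $\{z\in Z:|z|\le B\}$. Let $\Psi$ be its mollification in $p_r$ alone, with a kernel $k$ of radius $\sqrt\epsilon$. Translations in $Z$ preserve $d$, so $\Psi$ satisfies the hypotheses of Lemma \ref{lem:smooth}.

Let $\A$ act in the variable $p_r$. Then $\A\Psi$ is uniformly continuous on $\R^n$, and $|\A\Psi|\le\int c|\A k|dz$, a bound independent of $B$. For $z\in Z$ with $|z|\le B-\sqrt\epsilon$, feasibility gives $\A\Psi(z)\ge\lambda-|z|^2-\epsilon$. For the remaining $z$, the term $|z|^2$ dominates if $B$ is large. Therefore
\begin{equation}
|z|^2+\A\Psi(z)\ge\kappa-2\epsilon,\qquad z\in Z. \label{eq:onZ}
\end{equation}

\emph{3) The lower bound.} Choose $s$ as in Lemma \ref{lem:smooth}, and so small that $|\A\Psi_{s,\eta}-\A\Psi|\le\epsilon$ for small $\eta$. Let $\beta=(1+2\epsilon)^{-1}$ and $\eta=\nu\ell^{r-1}$, with a constant $\nu>0$ to be fixed below. Define
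\[
\Phi(x)=\beta\ell^2\Psi_{s,\eta}(\delta_\ell^{-1}\varphi(x)),
\]
extended to $\R^n$ by a constant, and consider the minimized Hamiltonian
\[
\mathcal H(x)=|x|^2-\tfrac14|g^T\nabla\Phi|^2+\tfrac12\sigma^2\tr(\Sigma\Sigma^T\nabla^2\Phi).
\]
Fix a ball $\mathcal B$ about $0$, of radius greater than $2\sqrt\kappa$, that contains the support of $\nabla\Psi_{s,\eta}$ for all $\eta\le1$. Outside $\varphi^{-1}(\delta_\ell\mathcal B)$, one has $\mathcal H=|x|^2\ge\kappa L^2$ for small $\sigma$.

Now let $p\in\mathcal B$ and $z=p_r$. By \eqref{eq:grad},
\[
\tfrac14|g^T\nabla\Phi|^2\le\beta^2\ell^2\big((1+\epsilon)|y|+C\eta\big)^2 .
\]
Since $\beta(1+\epsilon)<1$ and $\ell\eta=\nu L$, Young's inequality and \eqref{eq:Q} give
\begin{equation}
L^{-2}\big(|x|^2-\tfrac14|g^T\nabla\Phi|^2\big)\ge c_1\ell^{-2}|p-z|^2+|z|^2-C\nu^2-o(1), \label{eq:first}
\end{equation}
where $c_1>0$ and $C$ do not depend on $\nu$. Fix $\nu$ so that $C\nu^2\le\epsilon$.

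For the diffusion term, use the chain rule and $\sigma^2\ell^2=L^2\ell^{2r}$. After division by $L^2$, the derivative $\partial_{p_j}\partial_{p_k}\Psi_{s,\eta}$ has a coefficient $O(\ell^{2r-j-k})$, and first derivatives have coefficients $O(\ell^r)$. By Lemma \ref{lem:smooth}, the contributions are as follows:
\begin{itemize}
\item for $j=k=1$, $O(\ell^{2r-2}/\eta)=O(\ell^{r-1})$;
\item for $j=1<k$, $\ell^{r-1}\,o(1/\eta)=o(1)$;
\item for $j,k\ge2$ with $j+k<2r$, and for the first derivatives, $O(\ell)$;
\item for $j=k=r$, $\beta\A\Psi_{s,\eta}(p)+O(\ell)$, because $\pi D\varphi(x)\Sigma(x)=\pi\Sigma(0)+O(\ell)$.
\end{itemize}
Adding these to \eqref{eq:first} results in
\[
L^{-2}\mathcal H\ge c_1\ell^{-2}|p-z|^2+|z|^2+\beta\A\Psi(p)-2\epsilon-o(1).
\]
If $|p-z|\ge\sqrt\ell$, the right side tends to infinity. If $|p-z|<\sqrt\ell$, then $\A\Psi(p)=\A\Psi(z)+o(1)$ and \eqref{eq:onZ} applies. Hence, for small $\sigma$,
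\[
\inf_{\R^n}\mathcal H\ge\big(\beta(\kappa-2\epsilon)-3\epsilon\big)L^2 .
\]
The function $\Phi$ is smooth and its gradient has compact support. Also $|u|^2+\nabla\Phi^Tgu\ge-\frac14|g^T\nabla\Phi|^2$. It\^o's formula therefore gives $J_T(u)\ge T\inf\mathcal H-(\sup\Phi-\inf\Phi)$ for every admissible $u$. The last term is $O(\ell^2)=O(L^2\tau)$. After renaming $\epsilon$, this is \eqref{eq:lower}.

In the rest of the proof, one epoch of $\hat u$ is considered, and costs are measured in units of $\ell^2$.

\emph{4) Cost of the return phase.} Consider a step from $\xi$ with $|\xi|>1$. If $|\xi|\le1/\ell$, then $|x|\le\ell$, and the brackets of length at most $r$ span uniformly at such points. Otherwise Assumption 1 applies with $k=\bar r$. In both cases, Lemma \ref{lem:chow} provides $v\in\U$ with $\Delta_x(\ell_kv)=-Le$ when $\sigma$ is small. By Lemma \ref{lem:pred} and \eqref{eq:gron}, the next state $\xi'$ differs negligibly from $\xi-e$. Minkowski's inequality gives $\|\xi'\|_3\le|\xi|-\frac12$, and so
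\[
\E|\xi'|^3\le|\xi|^3-\tfrac12|\xi|^2 .
\]
The step lasts a time $O(N)$. Its input is $O(\ell_kN)$, and its noise-free excursion is $O(\ell_kN^2)$. Since $\ell_k/\ell\le|\xi|$ in both cases, its expected cost is at most $CN^5|\xi|^2$. Summing over the steps shows that the phase ends almost surely. Started at $\xi$, it has expected cost at most
\begin{equation}
CN^5|\xi|^3\le|\xi|^4/N+C^4N^{23}=\hat V_M(\xi)+o(H). \label{eq:return}
\end{equation}

\emph{5) The critic predicts the true cost.} The learning phase has expected cost $O(1)$. It starts with $|\xi|\le1$, so Lemma \ref{lem:pred} and \eqref{eq:gron} show that
\[
\mathcal E=\sup\big\{|F(v)-F_0(v)|:\ v\text{ a step function},\ {\textstyle\int}|v|dt\le N^2\big\}
\]
is negligible. Since $\ell^{r-1}|F_0|\le CN^2$, one has $|K-K_0|\le C^N(\mathcal E+\mathcal E^2)$ on $\U$.

Let $\xi_j$ be the scaled state before the $j$th maneuver $v_j$, and put $\xi_j^+=\xi_j+F(v_j)$. Let $G_j$ be $\sigma\Sigma(0)/L$ times the increment of $W$ during the subsequent wait. Since $\sigma^2\tau=L^2$, it has the law of $G$, and it is independent of the past. Write
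\[
\xi_{j+1}=\xi_j^++G_j+e_j .
\]
The error $e_j$ has four sources. The prediction error is at most $\mathcal E$. Starting the maneuver at $L\xi_j$ instead of $0$ contributes at most $C\ell N^2|\xi_j|$. Noise during the maneuver contributes at most $C_q\ell\sqrt N$ in $\|\cdot\|_q$. Replacing $\Sigma(x)$ by $\Sigma(0)$ during the wait contributes at most $C_qL(N+\|\xi_j\|_q)$. Thus
\[
\|e_j\|_q\le C_q^N\ell_{\bar r}(1+\|\xi_j\|_q).
\]
Since $\|\xi_0\|_q\le2$, $|F(v_j)|\le N$ and $MC_q^N\ell_{\bar r}\to0$, induction shows that the $\xi_j$ are moderate and the $e_j$ are negligible, uniformly in $j\le M$.

By \eqref{eq:gron}, the true cost of the $j$th maneuver differs negligibly from $K_0(v_j)$, and hence from $K(v_j)$. By It\^o's isometry, the expected cost of the wait is at most $\E|\xi_j^+|^2/N+C/N^2$, up to a negligible term. By \eqref{eq:critic},
\[
\E\big[K(v_j)+|\xi_j^+|^2/N\big]=\E\hat V_j(\xi_j)-\E\hat V_{j+1}(\xi_j^++G_j).
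\]
By \eqref{eq:lip}, the last term differs negligibly from $\E\hat V_{j+1}(\xi_{j+1})$. Summing over $j$, using $M/N^2=o(H)$, and adding \eqref{eq:return} results in
\begin{equation}
\E[\text{cost of the epoch}]\le\E\hat V_0(\xi_0)+o(H). \label{eq:epoch}
\end{equation}

\emph{6) Bound on the critic.} Fix $h=2^{-i}\le 1$ and $\nu\in(0,1)$. Take $w$ and $z^+$ from Lemma \ref{lem:bell}, and put $\Lambda(\xi)=w(\pi\xi)+\nu|\xi|^4$. First consider the model in \eqref{eq:critic} with the exact data $(F_0,K_0)$. Divide its $M$ steps into $H/h$ blocks of $hN$ steps. At the start of each block, use Lemma \ref{lem:steer} with tolerance $\nu$ to move from $\xi$ to
\[
(\pi\xi)^+\quad\text{if }|\xi|\le B,\qquad\qquad \xi-\xi/|\xi|\quad\text{if }|\xi|>B,
\]
where $(\pi\xi)^+$ is given by Lemma \ref{lem:bell}. Use $v=0$ in the other steps. The displacements are bounded independently of $\sigma$. Let $\xi'$ be the state at the end of the block. If $B$ is large enough, then
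\begin{equation}
\E[\text{cost of the block}+\Lambda(\xi')]\le\Lambda(\xi)+h\kappa+Ch^2+C_h\nu, \label{eq:drift}
\end{equation}
where $C$ is independent of $h$ and $\nu$, and $C_h$ is independent of $\nu$.

To verify this, suppose first that $|\xi|\le B$, and put $z=\pi\xi$. The expected cost is at most $c(z^+-z)+\nu+h|z^+|^2+Ch^2$. Also $\E w(\pi\xi')=P_hw(z^+)$ and $\E|\xi'|^4\le C_h$. So \eqref{eq:bell} gives \eqref{eq:drift}. If $|\xi|>B$, the expected cost and the expected change of $w$ are $O(|\xi|^2)$, whereas $\E|\xi'|^4\le|\xi|^4-3|\xi|^3$ for large $B$. This decrease dominates once $B$ is large in terms of $\nu$.

For large $N$, one has $\hat V_M\le\Lambda+C_\nu$. Summing \eqref{eq:drift} thus bounds the expected total cost of this policy, including the terminal cost, by
\[
H(\kappa+Ch+C_h\nu/h)+\Lambda(\xi_0)+C_\nu .
\]
Now apply the same maneuvers, as functions of the Gaussian increments, in the learned model. If $\mathcal E\le1$, they satisfy $|F(v)|\le N$. The states of the two models differ by at most $M\mathcal E$, and the expected costs differ by at most $C^N(1+|\xi_0|)^4\mathcal E$. If $\mathcal E>1$, the choice $v=0$ shows that $\hat V_0(\xi_0)$ is itself at most this quantity. The quantity is negligible. Choosing first $h$ and then $\nu$ small gives $\E\hat V_0(\xi_0)\le(\kappa+\epsilon/2)H$ for small $\sigma$.

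\emph{7) The upper bound.} By \eqref{eq:epoch}, every epoch has expected cost at most $(\kappa+\epsilon)H\ell^2$ in the original units. Every epoch lasts at least $H\tau$, so $[0,T]$ is covered by the first $\lfloor T/(H\tau)\rfloor+1$ epochs. Since $\ell^2=L^2\tau$, \eqref{eq:upper} follows.
\end{proof}

\begin{remark}
The integer $N$ may grow arbitrarily slowly. Hence, for any prescribed horizons with $T/\tau\to\infty$, it can be chosen so that the learning controller and the best informed controller both have $J_T/T=(\kappa+o(1))L^2$. The cost of learning is included in this statement.
\end{remark}

\begin{remark}
If the noise enters only through the input directions, then $\kappa=0$, and Theorem \ref{thm:main} gives only $\rho(\sigma)=o(L^2)$. The controller is meant to establish achievability. No claim is made about the computational cost of \eqref{eq:critic} or the size of $\sigma_0$, which depends on the system.
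\end{remark}

Because there is no drift, a change of time scale converts small noise into high precision at a fixed noise level. Let $S_T$ and $U_T$ be the averages of $\E[x^TQx]$ and $\E[u^TRu]$ over $[0,T]$. Let $U^*(S)$ be the infimum of $\limsup_TU_T$ over the admissible controls with $\limsup_TS_T\le S$.

\begin{corollary}\label{cor:front}
Let Assumptions 1 and 2 hold, let $\kappa>0$, and put $\alpha=2/r$. For every fixed $\sigma>0$,
\[
\lim_{S\downarrow0}S^{3-\alpha}\,U^*(S)=\frac{(3-\alpha)^{3-\alpha}}{(4-\alpha)^{4-\alpha}}\,\kappa^{4-\alpha}\sigma^4 .
\]
\end{corollary}
\begin{proof}
For $s>0$, the pair $x(\sqrt s\,t)$, $\sqrt s\,u(\sqrt s\,t)$ solves \eqref{eq:sys} with noise level $\sigma s^{1/4}$, and this correspondence is invertible. Put $\mu=1/(4-\alpha)$ and $A=\kappa\sigma^{4\mu}$. As $s\to0$, \eqref{eq:lower} gives, uniformly over the admissible controls,
\begin{equation}
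\liminf_T\,(S_T+sU_T)\ge(1-o(1))As^\mu. \label{eq:front}
\end{equation}
Choosing $s$ so that $S=(1-\mu)As^\mu$ yields $U^*(S)\ge(\mu-o(1))As^{\mu-1}$.

Conversely, \eqref{eq:upper} provides a control with $\limsup_T(S_T+sU_T)\le(1+o(1))As^\mu$. Apply \eqref{eq:front} to this control with $ts$ in place of $s$, for fixed $t>0$, and subtract. Letting $t\to1$ from both sides shows that all limit points of $sU_T$ are $(\mu+o(1))As^\mu$. Those of $S_T$ are then $(1-\mu+o(1))As^\mu$. Choosing $s$ so that $(1-\mu)As^\mu=(1-\epsilon)S$, and letting $\epsilon\to0$, gives the matching upper bound. Eliminating $s$ gives the stated limit.
\end{proof}

\section{Examples}
\subsection{One Slow Direction}
\begin{proposition}\label{prop:one}
Let Assumptions 1 and 2 hold with $\dim Z=1$. In a linear coordinate $z$ on $Z$, let the state penalty be $qz^2$, let $\A=\frac a2\partial_z^2$ with $a>0$, and let $c(z)=\gamma|z|^\alpha$ with $\alpha=2/r$. Then, with $0^0=1$,
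\[
\kappa=\frac q3\Big(\frac{3a\gamma}{qm_\alpha}\Big)^{2/(4-\alpha)},\qquad
m_\alpha=\frac{2^{3-\alpha}(1-\alpha)^{(1-\alpha)/2}}{(4-\alpha)^{(4-\alpha)/2}} .
\]
For $r=2$, this is $\kappa=q^{1/3}(3a\gamma/4)^{2/3}$.
\end{proposition}
\begin{proof}
For $\lambda>0$, let $f(z)=(\lambda z^2-qz^4/6)/a$. Then $\A f+qz^2=\lambda$, and $f$ is maximal at $z_*=(3\lambda/q)^{1/2}$. The number $\lambda$ is feasible in \eqref{eq:kappa} exactly when
\begin{equation}
f(z_2)-f(z_1)\le\gamma(z_2-z_1)^\alpha,\qquad0\le z_1<z_2. \label{eq:quartic}
\end{equation}
Indeed, a feasible $w$ may be taken even. Then $w-f$ is even and convex, hence nondecreasing on $[0,\infty)$, which gives \eqref{eq:quartic}. Conversely, under \eqref{eq:quartic} the $C^1$ function $w(z)=f(\min\{|z|,z_*\})$ is feasible.

With $s=(z_2-z_1)/z_*$ and $t=(z_2+z_1)/z_*$, condition \eqref{eq:quartic} reads
\[
\frac{qz_*^{4-\alpha}}{3a}\;s^{1-\alpha}t\Big(1-\frac{s^2+t^2}4\Big)\le\gamma,\qquad0<s\le t .
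\]
The supremum of the factor depending on $(s,t)$ corresponds to $s^2=4(1-\alpha)/(4-\alpha)$ and $t^2=4/(4-\alpha)$, and it equals $m_\alpha$. Solving for the largest $\lambda=qz_*^2/3$ gives the result.
\end{proof}

\subsection{Wheeled Mobile Robot Regulation}
Let $x=(X,Y,\psi)$, with the $X$-axis along the desired heading, and let
\[
g_1=\theta_1(\cos\psi,\sin\psi,0)^T,\qquad g_2=\theta_2(0,0,1)^T,
\]
where $\theta_1$ and $\theta_2$ are unknown and nonzero. Take $Q=\operatorname{diag}(q_1,q_2,q_3)$, $R=\operatorname{diag}(R_1,R_2)$ and $\Sigma=I$. Assumptions 1 and 2 hold with $r=\bar r=2$, and $Z$ is the lateral axis.

In the limit system, a closed loop in $(X,\psi)$ produces the lateral displacement $z=\int\psi\dot X\,dt=-\int X\dot\psi\,dt$. The change of coordinates in Lemma \ref{lem:coord} only subtracts $X\psi/2$ from the lateral coordinate of this system, which does not affect closed loops. The cost of the loop satisfies
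\[
\int\Big(q_3\psi^2+\frac{R_1\dot X^2}{\theta_1^2}\Big)dt+\int\Big(q_1X^2+\frac{R_2\dot\psi^2}{\theta_2^2}\Big)dt\ge\gamma|z|,\qquad
\gamma=\frac{2\sqrt{q_3R_1}}{|\theta_1|}+\frac{2\sqrt{q_1R_2}}{|\theta_2|}.
\]
Equality holds on the ellipses $\dot X=\pm|\theta_1|\sqrt{q_3/R_1}\,\psi$, $\dot\psi=\mp|\theta_2|\sqrt{q_1/R_2}\,X$. Any $z$ can be produced by many turns of a small ellipse, and the cost of entering and leaving the ellipse tends to zero with its size. Thus $c(z)=\gamma|z|$. Theorem \ref{thm:main}, Corollary \ref{cor:front} and Proposition \ref{prop:one} give
\[
\rho(\sigma)\sim q_2^{1/3}\Big(\frac{3\gamma}4\Big)^{2/3}\sigma^{4/3}\quad(\sigma\to0),\qquad
U^*(S)\sim\frac{q_2\gamma^2\sigma^4}{12S^2}\quad(S\to0).
\]
For the values $\theta=(1.5,1)$, $Q=2I$ and $R=I$ used in \cite{DB}, the first formula is $\rho(\sigma)\sim25^{1/3}\sigma^{4/3}$.

\subsection{Kinematic Car}
Let $x=(X,Y,\psi,\phi)$, $g_1=(\cos\phi\cos\psi,\cos\phi\sin\psi,\sin\phi,0)^T$, $g_2=(0,0,0,1)^T$ and $\Sigma=I$. With $g_3=[g_2,g_1]$, the fields $g_1,g_2,g_3,[g_1,g_3]$ are orthonormal at every point. Hence $r=\bar r=3$ and $\dim Z=1$. The optimal cost satisfies $\rho(\sigma)\sim\kappa\sigma^{6/5}$ with $\kappa>0$, and the least effort grows like $S^{-7/3}$.

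\section{Conclusion}
In this paper, the optimal average quadratic cost under small noise is shown to be $(\kappa+o(1))\sigma^{2r/(2r-1)}$ for bounded, uniformly bracket-generating drift-free systems with independent input fields and degree $r\ge2$ at the target. The constant is determined by the singularity of the noise-free value function along the highest brackets, through an impulse control problem for Brownian motion. A controller built from a history stack attains this constant when only the noise covariance and two bracket lengths are known. When $\kappa>0$, the same analysis gives the asymptotic trade-off between precision and effort. Both laws are obtained in closed form for the WMR.

\end{document}
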